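\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\tilde{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Secondary control of hybrid AC/DC networks with local measurements and one communicated variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secondary controller of Watson and Lestas for hybrid AC/DC networks requires every DC bus and interlinking converter to know the instantaneous weighted average voltage of its DC subsystem. They raise the problem of using only local voltage measurements, with no additional communication. We solve this problem in their model (lossless AC lines, linear DC flows) when each subsystem has a connected communication graph of its own. Every bus broadcasts one variable, and two internal states are initialized with zero sum. Near any optimal operating point with angle differences below $\pi/2$, solutions converge exponentially to an equilibrium with optimal generation, nominal frequencies, and nominal average voltage in every DC subsystem. If each converter measures its own power, this holds under three explicit gain inequalities that contain no line parameters or loads, and rescaling the gains accommodates constant symmetric delays with any known bound. Without that measurement, it holds if one further gain is small enough and every subsystem has a generator. We also prove a cut-set bound, which shows that linear time-invariant controllers cannot in general solve the problem if the communication graph is only connected as a whole.
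\end{abstract}

\section{Introduction}

\emph{Motivation:} In a hybrid network, AC and DC subsystems exchange power through interlinking converters (ILCs). After a change of load, secondary control should restore the frequencies and the DC voltage levels and divide the demand among the generators at least cost. Watson and Lestas \cite[Theorem 4]{wl} proved local convergence to such a state for a general interconnection of subsystems. Their scheme uses two flows of information. Neighbouring buses exchange a marginal cost $\xi$. In addition, the capacitance-weighted average voltage of each DC subsystem is assumed to be available throughout that subsystem, exactly and without delay.

The second flow is a practical limitation. The simulations in \cite{wl} that estimate the average by consensus deteriorate once the delays exceed about $10$~ms. It is also hard to remove, since DC voltages differ from bus to bus at steady state, so that using them in place of the average biases the marginal costs. Remark~4 of \cite{wl} leaves open whether stability and optimality can be retained with local voltage measurements and no further exchange of information. That question is the subject of this paper.

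\emph{Related work:} Later stability results for general hybrid networks include \cite{subotic,tayyebi,saba}. They concern converter and primary control, and do not address optimal secondary regulation. Secondary control of AC areas joined by a single multi-terminal DC grid is analysed, for linear models, in \cite{andreasson}. Consensus-based secondary controllers for hybrid microgrids, in which an ILC compares signals received from its two sides, are developed in \cite{espina1,espina2}. We are not aware of a convergence theorem for such schemes on a general hybrid network.

For a single DC microgrid, it is known that an average voltage can be regulated without being estimated, by means of voltage offsets with a conserved sum \cite{tucci,cucuzzella,nahata}; see also \cite{lossy}. The stability proof in \cite{tucci} needs equal ratings or a commutation condition linking the electrical and communication graphs. In \cite{cucuzzella,nahata} the weights of the average are tied to the sharing ratios. In the problem of \cite{wl} the weights are unrelated to the costs, each DC subsystem has its own average, and the AC dynamics are in the loop. For AC networks, \cite{li} achieves optimality under arbitrary constant delays by exchanging two variables.

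\emph{Contribution:} We let $C_j\dot V_j$, in place of the average voltage, play the role of a frequency signal at a DC bus. The unknown line flows then enter the controller as a disturbance with zero sum on each subsystem. The energy of the network bounds this disturbance independently of the line parameters, and the consensus dynamics attenuate it. The main results are the following.
\begin{enumerate}
\item We obtain the conclusion of \cite[Theorem 4]{wl}, strengthened to exponential convergence to a single equilibrium, with $\xi$ as the only communicated variable. We require a connected communication graph in each subsystem, a zero-sum initialization, and a power measurement at each ILC. The gain conditions are explicit and contain no line data (Theorem~\ref{th:conv}).
\item Given bounds on the inertias, damping coefficients and constant symmetric delays, one set of gains works for all networks within these bounds (Theorem~\ref{th:delay}).
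\item If every subsystem has a generator, the ILC power measurement can be dropped, at the price of one gain that must be small relative to the network (Theorem~\ref{th:nop}).
\item For linear time-invariant controllers, we give a lower bound on the number of communicated signals. It rules out one signal per link on some connected graphs (Theorem~\ref{th:cut}).
\end{enumerate}
As in \cite{wl}, convergence is local. Several ingredients are borrowed: distributed averaging of integral states \cite{dapi}, proportional-integral consensus with a zero-sum state \cite{kia}, the voltage offsets of \cite{tucci,cucuzzella,nahata}, and ILCs driven by differences of marginal cost, as in \cite{espina2}. Our contribution is the way they are combined and the theorems above.

\emph{Paper structure:} Section~\ref{sec:form} recalls the model and the objectives. Section~\ref{sec:main} contains the controllers and theorems, Section~\ref{sec:case} works through a nine-bus example, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

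\section{Problem formulation}\label{sec:form}

\subsection{Network model}

We use the model of \cite{wl}. The set of buses $N=N_{ac}\cup N_{dc}$ is partitioned into subsystems $N_k$, $k\in K$, each of which is either AC or DC. The indicator vector of $N_k$ is $\one_k$. An ILC $x\in X$ joins an AC bus $a(x)$ to a DC bus $d(x)$, and distinct ILCs have distinct AC buses. These terminals form the sets $X_{ac}$ and $X_{dc}$, and we put $N_G=N_{ac}\setminus X_{ac}$. The matrix $A_X\in\mathbb{R}^{N\times X}$ has columns $e_{a(x)}-e_{d(x)}$.

Let $\omega$ and $V$ be the frequency and DC voltage deviations, $\eta$ the angle differences across the AC lines, $p^G$ the generation, $p^L$ the constant load, and $P_x$ the DC-to-AC power of ILC $x$. Let $A$ be the incidence matrix of the AC lines, $\Gamma=\diag(B_{ij})$ the matrix of their susceptances, and $G$ the Laplacian of the DC line conductances $G_{ij}$. The power leaving the buses through the lines is
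\[
f=\begin{bmatrix}A\Gamma\sin\eta\\ GV\end{bmatrix},\qquad \one_k^Tf=0\quad(k\in K).
\]
The dynamics are
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\eta&=A^T\omega,\\
M_j\dot\omega_j&=p^G_j-p^L_j-f_j-D_j\omega_j,&&j\in N_G,\label{eq:swing}\\
0&=P_x-p^L_{a(x)}-f_{a(x)},&&x\in X,\\
C_j\dot V_j&=p^G_j-p^L_j-f_j+(A_XP)_j,&&j\in N_{dc}.\label{eq:dc}
\end{align}
\end{subequations}
The control inputs are $p^G_j$, $j\notin X_{ac}$, and the ILC frequencies $\omega_{a(x)}$. The following holds throughout.

\begin{assumption}\label{as:net}
The parameters $M_j$, $D_j$, $C_j$, $B_{ij}$, $G_{ij}$ are positive. Each subsystem is connected by its lines, and the lines and ILCs together connect $N$.
\end{assumption}

Meshed subsystems, several ILCs per subsystem, and loops passing through several subsystems are all allowed.

\subsection{Control objectives}

Solutions should converge to a steady state with three properties.
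\begin{enumerate}
\item The frequencies are nominal, $\omega=0$.
\item In each DC subsystem, $\bar V_k:=\sum_{j\in N_k}C_jV_j=0$.
\item For given $q_j>0$, $j\notin X_{ac}$, the generation solves
\begin{equation}\label{eq:opt}
\min\sum_{j\notin X_{ac}}\frac{(p^G_j)^2}{2q_j}\quad\text{subject to}\quad\sum_{j\notin X_{ac}}p^G_j=\one^Tp^L.
\end{equation}
\end{enumerate}
Put $q_j=p_j^G=0$ on $X_{ac}$ and $\Q=\diag(q_j)$. The solution of \eqref{eq:opt} is $p^G=\lambda^*q$ with $\lambda^*=\one^Tp^L/\one^Tq$. A steady state $(\eta^*,V^*,P^*)$ of \eqref{eq:sys} with these properties is called an \emph{optimal operating point}. We study such points under the security condition of \cite{wl}.

\begin{assumption}\label{as:sec}
On every AC line, $|\eta^*_{ij}|<\pi/2$.
\end{assumption}

Buses communicate over undirected links with weights $\ell_{ij}>0$, which need not follow the lines. An ILC has access to the variables at its own two terminals.

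\begin{assumption}\label{as:comm}
The links within each subsystem form a connected graph on its buses.
\end{assumption}

Our controllers use no links between different subsystems. We write $L$ for the block diagonal Laplacian of the links within subsystems.

\section{Main results}\label{sec:main}

\subsection{Secondary control with one communicated variable}

Choose $b_j>0$ at the AC buses and put $b_j=C_j$ at the DC buses. Choose $\tau_k>0$ for each subsystem and let $T=\diag(T_j)$, with $T_j=\tau_kb_j$ on $N_k$. Finally, choose a rate $\alpha>0$ and positive ILC gains $\Lambda=\diag(\Lambda_x)$. Bus $j$ broadcasts the variable $\xi_j$, which is generated by
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot v_j&=\alpha(L\xi)_j,&&j\in N,\label{eq:v}\\
T_j\dot\xi_j&=-b_j\omega_j-(L\xi)_j-v_j,&&j\in N_{ac},\label{eq:xiac}\\
\xi_j&=\chi_j-(C_jV_j+z_j)/T_j,&&j\in N_{dc},\label{eq:xidc}\\
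\dot z_j&=(L\xi)_j+v_j,&&j\in N_{dc},\label{eq:z}\\
\dot\chi_j&=\alpha(\xi_j-\chi_j),&&j\in N_{dc}.\label{eq:chi}
\end{align}
\end{subequations}
Each ILC forms a power reference from $(A_X^T\xi)_x=\xi_{a(x)}-\xi_{d(x)}$ and follows it by frequency droop:
\begin{subequations}\label{eq:ilc}
\begin{align}
P^r&=\Lambda A_X^T\xi+u,\qquad \dot u=\alpha\Lambda A_X^T\xi,\\
\omega_{a(x)}&=(P^r_x-P_x)/b_{a(x)}.
\end{align}
\end{subequations}
The generation is
\begin{subequations}\label{eq:gen}
\begin{align}
p^G_j&=q_j\xi_j-(b_j-D_j)\omega_j,&&j\in N_G,\label{eq:genac}\\
p^G_j&=q_j\xi_j+\textstyle\sum_{x:\,d(x)=j}(P_x-P^r_x),&&j\in N_{dc}.
\end{align}
\end{subequations}
Thus the source at the DC terminal of an ILC covers the tracking error of that ILC. No measurement is differentiated.

The state space is restricted by
\begin{equation}\label{eq:zero}
\one_k^Tv=0\ \ (\text{all }k),\qquad \one_k^Tz=0\ \ (\text{DC subsystems }k),
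\end{equation}
and neighbourhoods are taken within it. These conditions hold if $v$ and $z$ are set to zero at start-up. They are preserved by the dynamics, also when the loads change.

\begin{theorem}[Power sharing]\label{th:eq}
Let Assumption~\ref{as:comm} hold. For any positive gains, every equilibrium of \eqref{eq:sys}, \eqref{eq:ctrl}--\eqref{eq:zero} gives an optimal operating point, and every optimal operating point comes from exactly one equilibrium.
\end{theorem}

To state the gain conditions, put $L_X=A_X\Lambda A_X^T$ and $\cL=L+L_X$, which is the Laplacian of a connected graph on $N$. Let
\begin{equation}\label{eq:rho}
\rho_k=\max_{j\in N_k}\frac{q_j+2(L_X)_{jj}}{b_j}.
\end{equation}
Let $\mu_k$ be the smallest nonzero eigenvalue of the block of $\diag(b_j)^{-1}L$ on $N_k$, with $\mu_k=\infty$ if $|N_k|=1$. We require
\begin{subequations}\label{eq:tune}
\begin{align}
\mu_k&\ge2\rho_k,&&k\in K,\label{eq:t1}\\
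T_j&\ge4\rho_kM_j,&&j\in N_k\cap N_G,\ k\in K,\label{eq:t2}\\
8\alpha T&\preceq\Q+\cL.\label{eq:t3}
\end{align}
\end{subequations}

\begin{theorem}[Convergence to optimality]\label{th:conv}
Let Assumption~\ref{as:comm} and \eqref{eq:tune} hold. Then every equilibrium of \eqref{eq:sys}, \eqref{eq:ctrl}--\eqref{eq:zero} that satisfies Assumption~\ref{as:sec} is stable. Each solution starting sufficiently close to it converges exponentially to an equilibrium at which $\omega=0$, $\bar V_k=0$ for every DC subsystem, and $p^G$ solves \eqref{eq:opt}.
\end{theorem}

The limit may differ from the given equilibrium by flows circulating around loops. The proof also gives an explicit set of initial states that converge to the given equilibrium itself.

\emph{Remark 1 (Tuning):} The conditions \eqref{eq:tune} can always be met, by choosing first the link weights, then the $\tau_k$, and then $\alpha$. They do not involve the loads, the line parameters or the topology of the lines. The first two concern one subsystem at a time. The third follows from $8\alpha T\preceq\Q+L$, which is block diagonal. Large link weights do not imply fast consensus, since its speed is set by $T^{-1}L$ and the $\tau_k$ may be arbitrarily large.

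\emph{Remark 2 (Initialization):} If the links in each subsystem form a tree, \eqref{eq:zero} can be made automatic, still with one scalar per link and direction. In place of $\xi_j$, bus $j$ sends to its neighbour $i$ the state $\pi_{ji}$ of
\begin{align*}
\dot\pi_{ji}&=\xi_j+\gamma_{ji}-\alpha(\pi_{ji}+\pi_{ij}),\\
\dot\gamma_{ji}&=\alpha\xi_j-\alpha^2(\pi_{ji}+\pi_{ij}).
\end{align*}
Then $z_j=\sum_i\ell_{ij}(\pi_{ji}-\pi_{ij})$ and $v_j=\sum_i\ell_{ij}(\gamma_{ji}-\gamma_{ij})$ satisfy \eqref{eq:v}, \eqref{eq:z} and \eqref{eq:zero} from any initial state. Only $z_j$ has to be computed, since \eqref{eq:xiac} becomes $\frac{d}{dt}(T_j\xi_j+z_j)=-b_j\omega_j$. On a tree, $(z,v)$ determines the differences of the link states. Their sums obey a stable filter driven by $\xi$, with characteristic polynomial $s^2+2\alpha s+2\alpha^2$. Hence Theorem~\ref{th:conv} applies to this realization.

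\subsection{Delays and unknown machine parameters}

Suppose now that $(L\xi)_j$ is replaced throughout \eqref{eq:ctrl} by
\begin{equation}\label{eq:delay}
\textstyle\sum_i\ell_{ij}\big(\xi_j(t-h_{ij})-\xi_i(t-h_{ij})\big),
\end{equation}
with constants $h_{ij}=h_{ji}\ge0$. This models time-stamped messages, each of which is compared with the receiver's own value of the same age. We also omit $D_j$ from \eqref{eq:genac}, so that the damping need not be known. For $\kappa>0$, the \emph{$\kappa$-scaled controller} has $T$ replaced by $\kappa T$, $\alpha$ by $\alpha/\kappa$, and $b_j$ by $\kappa b_j$ at the AC buses.

\begin{theorem}[Robustness]\label{th:delay}
Let Assumption~\ref{as:comm} hold and fix gains satisfying \eqref{eq:t1} and \eqref{eq:t3}. There is $\epsilon_0>0$, depending only on these gains, $q$, the capacitances, the communication graph and $A_X$, with the following property. If
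\[
M_j\le\epsilon_0\kappa^2,\qquad D_j\le\epsilon_0\kappa,\qquad h_{ij}\le\epsilon_0\kappa
\]
for all machines and links, then the conclusion of Theorem~\ref{th:conv} holds for the $\kappa$-scaled controller with the delays \eqref{eq:delay} and with $D_j$ omitted. Closeness of initial histories is measured in the supremum norm.
\end{theorem}

Any given bounds on inertia, damping and delay are therefore covered by one choice of $\kappa$, whatever the lines and loads. The cost of a large $\kappa$ is a slower response and weaker DC voltage feedback.

\subsection{Control without converter power measurements}

The next scheme measures only local frequencies and local DC voltages. The DC buses run \eqref{eq:v} and \eqref{eq:xidc}--\eqref{eq:chi}, subject to \eqref{eq:zero}. The AC buses run the averaging law of \cite{wl} within their own subsystem, and the ILC frequencies are set directly:
\begin{subequations}\label{eq:nop}
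\begin{align}
T_j\dot\xi_j&=-q_j\omega_j-(L\xi)_j,\qquad j\in N_{ac},\label{eq:dapi}\\
\omega_{a(x)}&=\epsilon(\xi_{a(x)}-\xi_{d(x)}),\qquad p^G=\Q\xi.\label{eq:slow}
\end{align}
\end{subequations}

\begin{theorem}[Frequency and voltage measurements only]\label{th:nop}
Let Assumption~\ref{as:comm} hold, let $X\ne\emptyset$, and let every AC subsystem contain a bus of $N_G$. Let the gains of each DC subsystem satisfy \eqref{eq:t1} and \eqref{eq:t3} for that subsystem taken alone, without its ILCs. The AC time constants and link weights are arbitrary positive numbers. Then the conclusion of Theorem~\ref{th:eq} holds for this scheme for all $\epsilon>0$. For each optimal operating point satisfying Assumption~\ref{as:sec} there is $\epsilon^*>0$ such that the conclusion of Theorem~\ref{th:conv} holds at that point for $0<\epsilon<\epsilon^*$.
\end{theorem}

\subsection{A lower bound on communication}

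In \cite{wl}, the graph over which $\xi$ is exchanged only has to be connected as a whole. We now show that this is not enough once the averages $\bar V_k$ are unavailable.

Let $X\neq\emptyset$ and $\cS\subseteq N_{dc}\setminus X_{dc}$. Consider the linearization of \eqref{eq:sys} in a well-posed loop with any finite-dimensional linear time-invariant controller. We say that the controller \emph{sends $n_s$ signals out of $\cS$} if the control inputs outside $\cS$ are produced by a linear time-invariant system that receives only
\begin{itemize}
\item the measurements outside $\cS$, namely $\omega_j$ for $j\in N_G$, $P_x$ for $x\in X$, and $V_j$ for $j\in N_{dc}\setminus\cS$;
\item $n_s$ scalar signals from the controllers in $\cS$.
\end{itemize}
Communication into $\cS$, and within either side, is unrestricted.

\begin{theorem}[Cut-set bound]\label{th:cut}
Let such a controller send $n_s$ signals out of $\cS$. Suppose that the transfer matrix from $p^L$ to $(V,p^G)$ has no pole at $s=0$, and that its value there gives $p^G\in\operatorname{span}(q)$ and $\bar V_k=0$ for all DC subsystems and all loads. Then $n_s$ is at least the number of DC subsystems that meet $\cS$.
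\end{theorem}

\emph{Remark 3:} The scheme of \cite{wl} is stable for all positive gains, whereas ours have gain conditions. We do not claim that the constants in \eqref{eq:tune} are sharp. Theorem~\ref{th:cut} shows that Assumption~\ref{as:comm} cannot simply be dropped for DC subsystems. It does not show that the assumption is needed for AC subsystems.

\section{Case studies}\label{sec:case}

Two analytical examples use the nine-bus layout of \cite{wl}. The DC subsystems are $\{1,2,3\}$ and $\{7,8,9\}$, the AC subsystem is $\{4,5,6\}$, and ILCs join bus $3$ to $4$ and bus $6$ to $7$. We take the normalized data $q_j=1$ for $j\ne4,6$, $M_5\le1$, $C_3=C_7=2$, and $C_j=1$ at the other DC buses.

First let consecutive buses of each subsystem communicate. Choose $\Lambda_x=1/2$ and $b_4=b_5=b_6=1$, so that $\rho_k=1$ for all $k$. The Laplacian of a three-bus path with weights $\ell_{ij}=4$ has eigenvalues $0,4,12$. As $b_j\le2$, we have $\mu_k\ge2$, which is \eqref{eq:t1}. Taking $\tau_k=4$ in the AC subsystem and $\tau_k=2$ in the DC subsystems gives \eqref{eq:t2} and $T\preceq4I$. The smallest eigenvalue of $\Q+L$ is $(13-\sqrt{153})/2>1/4$, so $\alpha=1/128$ gives \eqref{eq:t3}. Theorem~\ref{th:conv} applies with these gains for all line parameters, including after lines are added or removed, provided that Assumptions~\ref{as:net} and \ref{as:sec} still hold.

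Next let the communication graph be the ring $1,2,\dots,9,1$ with the link between buses $1$ and $2$ removed. This graph is connected. However, $\cS=\{1,9\}$ meets both DC subsystems, and the only link leaving it joins buses $9$ and $8$. By Theorem~\ref{th:cut}, no linear time-invariant controller with local measurements and one scalar per link and direction meets the objectives on the linearized network.

\section{Conclusion}\label{sec:concl}

When each subsystem has a connected communication graph, exchanging marginal costs is enough for locally exponentially convergent optimal secondary control of a hybrid AC/DC network. The average DC voltages need not be measured or estimated. With a power measurement at each ILC, the gains can be chosen without line data, also under constant symmetric delays. For linear controllers, connectivity of the communication graph as a whole is not sufficient. A characterization of all graphs for which one variable suffices remains open.

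\section*{Appendix}

We write $\|x\|_Z^2=x^TZx$, and $|x|$ for the Euclidean norm. Vectors and diagonal matrices defined on part of $N$ are extended by zeros, and $x_{dc}$ is $x$ with its AC entries set to zero. Put
\[
R=\Q+\cL\succ0,\qquad \beta=\diag(\beta_j),\qquad |x|_*=\|x\|_{\beta^{-1}},
\]
where $\beta_j=\rho_kb_j$ on $N_k$. Define $\Pi$ by
\[
(\Pi x)_j=\frac{b_j\,\one_k^Tx}{\sum_{i\in N_k}b_i},\qquad j\in N_k.
\]
This is an orthogonal projection for $|\cdot|_*$. Its kernel consists of the vectors with zero sum on every subsystem.

\emph{Proof of Theorem \ref{th:eq}:} At an equilibrium, $\dot v=0$ and $\dot u=0$ give $\cL\xi=0$, so $\xi=\lambda\one$. Since $\dot\eta=0$, the frequency is uniform in each AC subsystem. Summing \eqref{eq:xiac} over the subsystem and using \eqref{eq:zero} gives $\omega=0$. Hence $u=P^r=P$, $p^G=\lambda q$, and $v=0$ by \eqref{eq:xiac} and \eqref{eq:z}. By \eqref{eq:chi} and \eqref{eq:xidc}, $\chi_j=\lambda$ and $z_j=-C_jV_j$, so \eqref{eq:zero} gives $\bar V_k=0$. Summing \eqref{eq:swing}--\eqref{eq:dc} gives $\lambda=\lambda^*$. Conversely, for an optimal operating point these formulas determine the controller states, and they define an equilibrium satisfying \eqref{eq:zero}. \qedsymbol

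\emph{Error dynamics:} Fix an equilibrium satisfying Assumption~\ref{as:sec}. From now on, all variables except $\eta$ denote deviations from it. Let $\cM$ be the affine subspace of states for which
\begin{equation}\label{eq:leaf}
\eta-\eta^*\in\operatorname{Im}A^T,\qquad v=\alpha L\phi,\qquad u=\alpha\Lambda A_X^T\phi
\end{equation}
for some $\phi\in\mathbb{R}^N$. By the equations for $\dot\eta$, $\dot v$ and $\dot u$, $\cM$ and all its translates are invariant. On $\cM$ define
\[
\nu=T^{-1}\Pi M\omega,\qquad \delta=\xi-\chi-\nu.
\]
The vector $\nu$ vanishes on $N_{dc}$. It is uniform on each subsystem, because $T_j=\tau_kb_j$. Conditions \eqref{eq:leaf} determine $\phi$ up to a multiple of $\one$, which we fix by
\begin{equation}\label{eq:gauge}
\one^T(T\delta+\Q\phi)=0.
\end{equation}
Let $g_j=b_j\omega_j$ on $N_{ac}$ and $g_j=C_j\dot V_j$ on $N_{dc}$, and put
\[
\sigma=\xi+\alpha\phi,\qquad r=\Q\xi+L_X\sigma,\qquad y=r-g.
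\]
Then $L\xi+v=L\sigma$ and $A_XP^r=L_X\sigma$. Substituting \eqref{eq:ilc} and \eqref{eq:gen} into \eqref{eq:sys}, and differentiating \eqref{eq:xidc}, gives
\begin{subequations}\label{eq:err}
\begin{align}
y&=f+M\dot\omega+D'\omega,\label{eq:e1}\\
T(\dot\xi-\dot\chi)&=-g-L\sigma+w,\label{eq:e2}\\
\dot\chi&=\alpha(\xi_{dc}-\chi),\qquad \dot\phi-\xi\in\operatorname{span}(\one),\label{eq:e3}
\end{align}
\end{subequations}
with $D'=0$ and $w=0$. For use in Theorem~\ref{th:delay}, we allow a diagonal matrix $D'\succeq0$ and a signal $w$ with $\Pi w=0$.

For an AC subsystem let
\[
H_k=\frac12\sum_jM_j\omega_j^2+\sum_{(i,j)}B_{ij}\int_{\eta^*_{ij}}^{\eta_{ij}}(\sin\vartheta-\sin\eta^*_{ij})\,d\vartheta,
\]
and for a DC subsystem let $H_k=\frac12\sum_{(i,j)}G_{ij}(V_i-V_j)^2$. The sums run over the machines and lines of the subsystem. Define
\begin{align*}
H&=\textstyle\sum_kH_k/\rho_k,\qquad S_0=\|\delta+\chi\|_T^2+\|\chi\|_T^2,\\
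S&=S_0+\alpha\phi^TT\delta+\tfrac\alpha2\|\phi\|_R^2,\qquad W=H+S,\\
\Phi&=\tfrac14\|\sigma\|_{\cL}^2+\tfrac1{16}\|\xi\|_R^2+\alpha\|\chi\|_T^2+\tfrac18|g|_*^2.
\end{align*}

\begin{lemma}\label{lem}
Let \eqref{eq:tune} hold. On the part of $\cM$ where all $|\eta_{ij}|\le\pi/2$:
\begin{enumerate}
\item[(i)] $W$ is positive definite and has compact sublevel sets;
\item[(ii)] along solutions satisfying \eqref{eq:err},
\begin{equation}\label{eq:diss}
\dot W\le-\Phi+(\sigma+\xi-2\nu)^T(w+\Pi D'\omega);
\end{equation}
\item[(iii)] the only solution with $\Phi\equiv0$ is the equilibrium.
\end{enumerate}
The same holds on all of $\cM$ for the linearization, with $\sin\vartheta-\sin\eta^*_{ij}$ replaced by $(\vartheta-\eta^*_{ij})\cos\eta^*_{ij}$.
\end{lemma}

\emph{Proof:} (i) We have $\|\delta\|_T^2\le2S_0$. By \eqref{eq:t3},
\[
|\alpha\phi^TT\delta|\le\tfrac14\|\delta\|_T^2+\alpha^2\|\phi\|_T^2\le\tfrac12S_0+\tfrac\alpha8\|\phi\|_R^2.
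\]
So $S$ is a positive definite quadratic form in $(\delta,\chi,\phi)$. The function $H$ is positive definite in $\eta-\eta^*$, the machine frequencies and the voltage differences within DC subsystems. By \eqref{eq:xidc} and \eqref{eq:zero}, $\bar V_k=-\one_k^TT\delta$. These quantities therefore determine $V$, and then $z$, $\xi$, $v$ and $u$, linearly.

(ii) By \eqref{eq:e1} and $r=y+g$,
\begin{equation}\label{eq:Hdot}
\dot H\le y^T\beta^{-1}g=\tfrac12\big(|r|_*^2-|y|_*^2-|g|_*^2\big).
\end{equation}
The line parameters play no further part in the estimate.

Put $y^\circ=(I-\Pi)y$ and $w'=w+\Pi D'\omega$. Since $\Pi f=0$, we have $\Pi y=T\dot\nu+\Pi D'\omega$, and \eqref{eq:e2} becomes
\begin{equation}\label{eq:delta}
T\dot\delta=y^\circ-r-L\sigma+w'.
\end{equation}
By \eqref{eq:gauge}, the gradient of $S$ with respect to $\phi$ is orthogonal to $\one$. We may thus replace $\dot\phi$ by $\xi$ in computing $\dot S$, and obtain
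\begin{align*}
\dot S={}&(\sigma+\xi-2\nu)^TT\dot\delta+\alpha\phi^TR\xi+\alpha\xi^TT\delta\\
&+2\alpha\big(\|\xi_{dc}\|_T^2-\|\chi\|_T^2\big).
\end{align*}
We substitute \eqref{eq:delta} and use three facts. First, $\nu^Ty^\circ=0$ and $L\nu=0$. Second, $r+L\sigma=\Q\xi+\cL\sigma$, so that
\[
(\sigma+\xi)^T(r+L\sigma)=\|\xi\|_{\Q}^2+\|\xi\|_R^2+\|\sigma\|_{\cL}^2+\alpha\phi^TR\xi.
\]
Third, $\chi$ and $\nu$ have disjoint supports, so that
\[
\xi^TT\delta\le\tfrac32\|\xi\|_T^2+\tfrac12\|\chi\|_T^2+\tfrac12\|\nu\|_T^2.
\]
Since $\frac72\alpha\|\xi\|_T^2\le\frac7{16}\|\xi\|_R^2$ by \eqref{eq:t3}, the result is
\begin{align}
\dot S\le{}&-\|\xi\|_{\Q}^2-\tfrac9{16}\|\xi\|_R^2-\|\sigma\|_{\cL}^2-\tfrac32\alpha\|\chi\|_T^2\nonumber\\
&+(\sigma+\xi)^Ty^\circ+2\nu^Tr+\tfrac\alpha2\|\nu\|_T^2\nonumber\\
&+(\sigma+\xi-2\nu)^Tw'.\label{eq:Sdot}
\end{align}

It remains to bound the terms in $r$, $y^\circ$ and $\nu$. The Cauchy--Schwarz inequality gives
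\[
r_j^2\le\big(q_j+2(L_X)_{jj}\big)\Big(q_j\xi_j^2+\tfrac12\sum_x\Lambda_x(A_X^T\sigma)_x^2\Big),
\]
where the sum runs over the ILCs at bus $j$. The first factor is at most $\beta_j$ by \eqref{eq:rho}, and each ILC has two terminals. Hence
\begin{equation}\label{eq:b1}
|r|_*^2\le\|\xi\|_{\Q}^2+\|\sigma\|_{L_X}^2.
\end{equation}

For $x\in\mathbb{R}^N$, let $\bar x$ equal the $b$-weighted mean of $x$ on each subsystem. By \eqref{eq:t1}, $\|x-\bar x\|_\beta^2\le\frac12\|x\|_L^2$. As $|y^\circ|_*\le|y|_*$,
\[
x^Ty^\circ=(x-\bar x)^Ty^\circ\le\tfrac12\|x\|_L^2+\tfrac14|y|_*^2.
\]
Applying this to $\sigma$ and to $\xi$ gives
\begin{equation}\label{eq:b2}
(\sigma+\xi)^Ty^\circ\le\tfrac12\|\sigma\|_L^2+\tfrac12\|\xi\|_R^2+\tfrac12|y|_*^2.
\end{equation}

The vector $\beta\nu$ is the image under $\Pi$ of the vector with entries $(\rho_kM_j/T_j)g_j$. By \eqref{eq:t2},
\begin{equation}\label{eq:nu}
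\|\nu\|_\beta=|\beta\nu|_*\le\tfrac14|g|_*.
\end{equation}
Also $8\alpha\|\nu\|_T^2\le\|\nu\|_R^2\le\|\nu\|_\beta^2$, because $L\nu=0$ and $\Q+L_X\preceq\beta$. Therefore
\begin{equation}\label{eq:b3}
2\nu^Tr+\tfrac\alpha2\|\nu\|_T^2\le\tfrac14|r|_*^2+\big(\tfrac14+\tfrac1{256}\big)|g|_*^2.
\end{equation}
Add \eqref{eq:Hdot} and \eqref{eq:Sdot}, and insert \eqref{eq:b2} and \eqref{eq:b3}. The terms in $|y|_*^2$ cancel, and the coefficient of $|g|_*^2$ is less than $-\frac18$. Bounding the remaining term $\frac34|r|_*^2$ by \eqref{eq:b1} gives \eqref{eq:diss}.

(iii) If $\Phi\equiv0$, then $\xi$, $\chi$, $g$ and $\cL\phi$ vanish. So do $\omega$, $\nu$ and $\delta$, and \eqref{eq:gauge} gives $\phi=0$. Hence $r=y=0$, and $f=0$ by \eqref{eq:e1}. Since $\eta-\eta^*\in\operatorname{Im}A^T$, it follows that $(\eta-\eta^*)^T\Gamma(\sin\eta-\sin\eta^*)=0$, and strict monotonicity gives $\eta=\eta^*$. Also $GV=0$. Thus $W=0$, and (i) applies.

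Only the strict monotonicity of the line flows was used. It holds globally for the linearization, as $\cos\eta^*_{ij}>0$, and $W$ is then a quadratic form. \qedsymbol

\emph{Proof of Theorem \ref{th:conv}:} Consider a solution on $\cM$ of the linearization whose time dependence is $e^{st}$, with $\operatorname{Re}s\ge0$. Apply \eqref{eq:diss} to its real and imaginary parts and add. With $W$ and $\Phi$ extended as Hermitian forms, this gives
\[
0\le2\operatorname{Re}(s)W\le-\Phi.
\]
By Lemma~\ref{lem}(iii), the solution is zero.

We now use the principle of linearized stability, which holds for smooth ordinary and retarded differential equations \cite{hale}. If the linearization at an equilibrium has no nonzero solution of the above form, then the equilibrium is exponentially stable. Moreover, if the equation depends smoothly on a parameter, then by the implicit function theorem the equilibrium persists and varies continuously for nearby parameter values. The neighbourhood and constants in the stability estimate can be taken independent of these values. We apply this with the translate of $\cM$ as the parameter. It gives stability and exponential convergence in a full neighbourhood, and Theorem~\ref{th:eq} identifies the limits.

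Finally, let $c^*$ be the minimum over all AC lines of
\[
\frac{B_{ij}}{\rho_k}\Big(\cos\eta^*_{ij}-\big(\tfrac\pi2-|\eta^*_{ij}|\big)\sin|\eta^*_{ij}|\Big),
\]
where $N_k$ contains the line. Then $c^*>0$, and $W\ge c^*$ when $\max|\eta_{ij}|=\pi/2$. By Lemma~\ref{lem} and LaSalle's theorem, every solution starting in $\cM$ with $W<c^*$ and $\max|\eta_{ij}|<\pi/2$ converges to the given equilibrium. \qedsymbol

\emph{Proof of Theorem \ref{th:delay}:} Change variables to
\[
t'=t/\kappa,\qquad\omega'=\kappa\omega,\qquad V'=V/\kappa,\qquad z'=z/\kappa.
\]
The $\kappa$-scaled controller becomes the unscaled one. The network data $(M,D,\Gamma,C,G,h)$ become
\[
(M/\kappa^2,\ D/\kappa,\ \Gamma,\ C,\ \kappa G,\ h/\kappa).
\]
It therefore suffices to treat $\kappa=1$, with $\epsilon_0$ independent of the lines. Take $\epsilon_0$ small enough that \eqref{eq:t2} holds.

Write $L=\sum_eL_e$ as a sum over links, and replace the state $v$ by
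\[
\hat v=v+\alpha\sum_eL_e\int_{t-h_e}^t\xi(\vartheta)\,d\vartheta.
\]
Then $\dot{\hat v}=\alpha L\xi(t)$, and $\sum_eL_e\xi(t-h_e)+v=L\xi+\hat v-w$ with
\[
w=\sum_eL_e\Big(\xi(t)-\xi(t-h_e)+\alpha\int_{t-h_e}^t\xi(\vartheta)\,d\vartheta\Big).
\]
Note that $\Pi\hat v=\Pi w=0$. At a constant solution, $L\xi=0$ and hence $w=0$, so the proof of Theorem~\ref{th:eq} is unchanged. Define $\cM$ with $\hat v$ in place of $v$. Its translates are invariant for the retarded equation, and on $\cM$ we have \eqref{eq:err} with this $w$ and with $D'=D$.

Consider a solution of the linearization on $\cM$ with time dependence $e^{st}$, $\operatorname{Re}s\ge0$. Below, $c$ denotes constants depending only on the data listed in the theorem. By the definition of $\Phi$ and by \eqref{eq:nu}, the vectors $\xi$, $\chi$, $g$, $\nu$, $\delta$ and $\cL\phi$ are bounded by $c\sqrt\Phi$. By \eqref{eq:gauge}, so is $\phi$. Hence
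\[
|\sigma+\xi-2\nu|\le c\sqrt\Phi,\qquad|\Pi D\omega|\le c\epsilon_0\sqrt\Phi.
\]
For this solution,
\[
w=\sum_eL_e(s+\alpha)\xi\int_{-h_e}^0e^{s\vartheta}\,d\vartheta,
\]
so $|w|\le c\epsilon_0|(s+\alpha)\xi|$. By \eqref{eq:e2} and \eqref{eq:e3}, $|(s+\alpha)\xi|\le c(\sqrt\Phi+|w|)$. For small $\epsilon_0$ these two bounds give $|w|\le c\epsilon_0\sqrt\Phi$. Now \eqref{eq:diss} yields
\[
0\le2\operatorname{Re}(s)W\le-(1-c\epsilon_0)\Phi.
\]
If $c\epsilon_0<1$, then $\Phi\equiv0$ and the solution is zero. Linearized stability completes the proof as for Theorem~\ref{th:conv}. \qedsymbol

\emph{Proof of Theorem \ref{th:nop}:} For the equilibria we work in the original variables. The frequency is uniform in each AC subsystem, and summing \eqref{eq:dapi} gives $\omega=0$. Then \eqref{eq:dapi}, \eqref{eq:v} and \eqref{eq:slow} give $\xi=\lambda\one$. The rest is as in Theorem~\ref{th:eq}.

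Next we describe the equilibria near the given one. Put
\[
U=\sum_{k\in K}\frac{A_X^T\one_k\one_k^TA_X}{\one_k^Tq}\succeq0.
\]
Generation is the same at all optimal operating points, so power balance in each subsystem requires $P-P^*\in\ker U$. For each such $P$, the AC flows $\Gamma\sin\eta$ are determined up to $\ker A$, and $V$ is determined by \eqref{eq:dc} and $\bar V_k=0$. The map $\eta\mapsto\Gamma\sin\eta$ is a diffeomorphism near $\eta^*$. Hence the nearby equilibria form a smooth manifold of dimension
\[
m=\dim\ker U+\dim\ker A.
\]
We show that, for small $\epsilon$, all but at most $m$ eigenvalues of the Jacobian have negative real part.

Linearize and restrict to the invariant subspace $\eta-\eta^*=A^T\theta$, which has codimension $\dim\ker A$. Normalize $\theta$ by
\begin{equation}\label{eq:norm}
\one_k^T(T\xi+\Q\theta)=0
\end{equation}
for each AC subsystem. Then $\dot\theta=\omega$ by \eqref{eq:dapi}. Let $\psi$ be the restriction of $\theta$ to $X_{ac}$, and let $\zeta$ collect the other states. Since $q$ vanishes on $X_{ac}$, \eqref{eq:norm} constrains only $\zeta$, and the system has the form
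\begin{equation}\label{eq:sp}
\dot\zeta=F\zeta+F_1\psi,\qquad\dot\psi=\epsilon A_X^T\xi=\epsilon F_2\zeta,
\end{equation}
with $F$, $F_1$, $F_2$ independent of $\epsilon$. On $N_{ac}$ define
\[
Y=A\Gamma\diag(\cos\eta^*)A^T,\qquad
\hat Y=Y+\sum_{k\text{ AC}}\frac{\Q\one_k\one_k^T\Q}{\one_k^TT\one_k}.
\]
The kernel of $Y$ is spanned by the $\one_k$, and $\one_k^Tq>0$, so $\hat Y\succ0$. Suppose that the machine frequencies vanish identically and that $\xi$ is uniform on each AC subsystem. Then \eqref{eq:swing} and \eqref{eq:norm} give
\begin{equation}\label{eq:schur}
\hat Y\theta=0\ \text{on }N_G,\qquad\hat Y\theta=P\ \text{on }X_{ac}.
\end{equation}

We claim that $F$ is Hurwitz. It is block triangular, since for $\psi=0$ the AC states evolve by themselves and drive the DC states through $P$. The block of a DC subsystem is Hurwitz by the proof of Theorem~\ref{th:conv} applied to that subsystem alone, for which $\cM$ is the whole state space. For the AC block, consider
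\[
\tfrac12\big(\|\omega\|_M^2+\|\theta\|_Y^2+\|\xi\|_T^2\big),
\]
taken over the AC buses. It is positive definite when $\psi=0$, because every AC subsystem contains an ILC terminal. Its derivative is $-\|\omega\|_D^2-\|\xi\|_L^2$. If this vanishes identically, then \eqref{eq:schur} and $\psi=0$ give $\theta^T\hat Y\theta=0$. Thus $\theta=0$, and $\xi=0$ on $N_{ac}$ by \eqref{eq:norm}. LaSalle's theorem proves the claim.

Now hold $\psi$ fixed and let $\zeta=-F^{-1}F_1\psi$ be the resulting steady state. The machine frequencies vanish and $L\xi=0$, so $\xi=\sum_k\lambda_k\one_k$. By \eqref{eq:schur}, $P=Z\psi$, where $Z\succ0$ is a Schur complement of $\hat Y$. Power balance in subsystem $k$ reads $\lambda_k\one_k^Tq+\one_k^TA_XP=0$. Hence $A_X^T\xi=-UP$, that is,
\[
-F_2F^{-1}F_1=-UZ.
\]
For invertible $F$, the eigenvalues of \eqref{eq:sp} as $\epsilon\to0$ are $\lambda_i(F)+o(1)$ and $\epsilon\big(\lambda_i(-F_2F^{-1}F_1)+o(1)\big)$, counted with multiplicity \cite[Ch.~2]{kko}. The matrix $UZ$ is similar to $Z^{1/2}UZ^{1/2}$, so all but $\dim\ker U$ of its eigenvalues are positive. This gives the required count.

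The tangent space of the manifold of equilibria lies in the kernel of the Jacobian and has dimension $m$. By the count, it equals the kernel, zero is semisimple if it is an eigenvalue, and all other eigenvalues have negative real part. Under these conditions the equilibrium is stable, and each nearby solution converges exponentially to a point of the manifold \cite[Theorem 2.1]{psz}. \qedsymbol

\emph{Proof of Theorem \ref{th:cut}:} Let $m_{\cS}$ be the number of DC subsystems that meet $\cS$. As $m_{\cS}\le|\cS|$, we may assume $n_s<|\cS|$. There are $|N|-|\cS|$ measurements outside $\cS$. Consider the closed-loop transfer matrix from $p^L$ to these measurements and the $n_s$ signals. Its kernel over the field of real rational functions has dimension at least $|\cS|-n_s$.

Let the columns of $\Psi(s)$ be a polynomial basis of this kernel with the least sum of degrees, that is, a minimal basis in the sense of \cite{forney}. Then $\Psi(0)$ has full column rank. Indeed, if $\Psi(0)a=0$ with $a\ne0$, a column of highest degree among those with $a_i\ne0$ could be replaced by $\Psi(s)a/s$, which has lower degree.

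Consider the response to $p^L(s)=\Psi(s)a$ for a constant vector $a$. The controller outside $\cS$ receives only zero signals, so all control inputs outside $\cS$ vanish. Hence $\omega$, the angle deviations and $P$ vanish, and $V$ and $p^G$ are supported on $\cS$. The network equations give $p^L=0$ on $N_{ac}$ and
\[
p^L(s)=p^G(s)-(sC+G)V(s)\quad\text{on }N_{dc}.
\]
By hypothesis we may set $s=0$. The vector $p^G(0)$ is a multiple of $q$ and vanishes on $X_{dc}\ne\emptyset$, so it is zero. Thus $\Psi(0)a=-GV(0)$, where $V(0)$ is supported on $\cS$ and satisfies $\bar V_k=0$ for all DC subsystems. Such vectors form a space of dimension $|\cS|-m_{\cS}$. Therefore
\[
|\cS|-n_s\le\operatorname{rank}\Psi(0)\le|\cS|-m_{\cS},
\]
which gives $n_s\ge m_{\cS}$. \qedsymbol

\end{document}
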